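\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\F}{{}_2F_1}
\newcommand{\m}{\mathfrak m}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{\textbf{On closed forms for the transition density and mixed moments of Fisher-Snedecor diffusion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Avram, Leonenko and \v{S}uvak wrote the transition density of the Fisher-Snedecor diffusion as a finite sum of polynomial terms plus an integral over the continuous spectrum. We determine when this integral can be evaluated. Let the degrees of freedom be $\alpha>0$ and $\beta>2$, with reflection at zero if $\alpha<2$. If $\alpha$ is an odd integer and $\beta$ is an even integer, we give a finite formula in terms of Gaussians and error functions. For all other parameters, and for every pair of states, the density satisfies no algebraic differential equation in time. For these parameters the densities from one initial state to distinct final states are even differentially independent, so that no finite list of additional special functions of time yields a formula. We also find all exponents $u,v\in(-\alpha/4,\beta/4)$ for which the stationary moment $E[X_0^uX_t^v]$ satisfies an algebraic differential equation in $t$.

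\bigskip

\noindent\textbf{Key words.} Differential transcendence, Fisher-Snedecor diffusion, Hypergeometric function, Mixed moments, Stokes phenomenon, Transition density.

\bigskip

\noindent\textbf{Mathematics Subject Classification (2020):} 12H05, 33C05, 34M15, 60J35, 60J60, 62M05.

\section{Introduction}

\textbf{Historical background.}
Pearson diffusions have a linear drift and a squared diffusion coefficient of degree at most two. Their transition densities were studied by Wong \cite{Wong}, and their statistical theory was developed by Forman and S\o rensen \cite{Forman}. The best known members have densities which can be written down for all parameter values: a Gaussian for the Ornstein-Uhlenbeck process, and a Bessel function for the Cox-Ingersoll-Ross process.

The Fisher-Snedecor diffusion is a heavy-tailed member of the family. It solves
\begin{equation}\label{sde}
dX_t=-\theta\Big(X_t-\frac{\beta}{\beta-2}\Big)dt+\sqrt{\frac{4\theta}{\alpha(\beta-2)}\,X_t(\alpha X_t+\beta)}\;dW_t ,
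\end{equation}
and its invariant law is the Fisher-Snedecor distribution with $\alpha$ and $\beta$ degrees of freedom. Throughout the paper $\theta>0$, $\alpha>0$ and $\beta>2$, and the boundary $0$ is instantaneously reflecting when $\alpha<2$. Avram, Leonenko and \v{S}uvak \cite[Theorem 4.1]{ALS} represented the transition density $p(x;x_0,t)$, for $\alpha>2$ not an even integer, as a finite sum over the discrete spectrum plus an integral of hypergeometric functions over the continuous spectrum.

\medskip
\textbf{Statistical motivation.}
The estimators and tests of \cite{ALS} are arranged so that this integral drops out. They use only moments $E[X_0^uX_t^v]$ with nonnegative integer exponents, which are finite sums of exponentials in $t$. The integral returns as soon as one wants the likelihood, or the covariances of the negative and fractional empirical moments studied by Kulik and Leonenko \cite{KL}. One may therefore ask how far the explicit formulas of \cite{ALS} can be improved. For which parameters can the integral be evaluated, and for which exponents do the mixed moments have a closed form?

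\medskip
\textbf{The meaning of a closed form.}
We use a wide notion, which makes the negative answers strong. A function of $t$ is \emph{differentially algebraic} if it satisfies a nontrivial polynomial equation $P(t,f,f',\dots,f^{(n)})=0$. This class contains the elementary functions and the error function. It contains the Bessel, Whittaker, hypergeometric, elliptic and Painlev\'e functions with fixed parameters. It is closed under arithmetic operations, composition, inversion, differentiation and indefinite integration \cite{Ostrowski,Rubel}. A function outside this class, called \emph{differentially transcendental}, has no finite expression in any of these terms.

\medskip
\textbf{Earlier work.}
Formulas with error functions are known in related cases. Wong \cite{Wong} found one for the symmetric Student diffusion with an integer parameter. Jauslin \cite{Jauslin} and Pupasov, Samsonov and G\"unther \cite{PSG} obtained such formulas for reflectionless potentials by Darboux transformations; see \cite{KY} for these transformations in the setting of diffusions. Our positive result is a half-line formula of the same kind, and we make no claim of novelty for its method.

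The main contribution is the converse. The closest work known to us concerns hyperbolic spaces, whose heat kernels are elementary in odd dimensions and are given by integrals in even dimensions \cite{GN}. Dunne \cite{Dunne} analysed the divergent long-time expansion in even dimensions and located the poles of its Borel transform. Divergence alone does not exclude a closed form, as the error function shows, and we know of no earlier impossibility theorem for the densities considered here. The idea that infinitely many independent Stokes jumps are incompatible with a differential equation of finite order comes from \'Ecalle's theory of resurgence \cite{Ecalle,Sauzin}. The use of an equation of minimal degree goes back to H\"older \cite{Holder} and Ostrowski \cite{Ostrowski}. We combine these two ideas in a direct argument which needs no resurgence theory.

\medskip
\textbf{Contents and main results.}
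The answer depends on the condition
\begin{equation}\label{E}
\alpha\ \text{is an odd integer and}\ \beta\ \text{is an even integer.}\tag{E}
\end{equation}
Section 2 recalls some differential algebra, and Section 3 puts the spectral representation in the form we need. Section 4 proves a criterion for the differential independence of integrals over a continuous spectrum.

Section 5 treats the transition density. Under \eqref{E}, Theorem \ref{finite} gives a finite formula. When \eqref{E} fails, Theorem \ref{main} shows that $t\mapsto p(x;x_0,t)$ is differentially transcendental for all $x,x_0>0$. It also shows that, for fixed $x_0$, admitting $M$ arbitrary new analytic functions of $t$ gives a formula for at most $M$ values of $x$. Still assuming that \eqref{E} fails, it shows that the likelihood of almost every sample is differentially transcendental in $\theta$, and that for each $x_0$ the density is differentially transcendental in $x$ at all but countably many times.

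Section 6 classifies the stationary mixed moments with exponents in $(-\alpha/4,\beta/4)$. In particular, for $u$ in this range, the autocovariance of $X^u$ is differentially algebraic exactly when $u$ is a nonnegative integer, or when \eqref{E} holds and $u\in\Z+\frac12$. Appendix A collects the facts on hypergeometric functions that we use.

\section{General information about differentially algebraic functions}

All functions in this section are complex valued and real analytic on an open interval. A \emph{differential polynomial} $P$ is a polynomial over $\C$ in $t$ and in finitely many indeterminates $Y_j^{(l)}$, where $1\le j\le N$ and $l\ge0$. Its \emph{degree} is its total degree in the $Y_j^{(l)}$. We write $P[f]$ for the result of substituting the derivatives $f_j^{(l)}$ of $f=(f_1,\dots,f_N)$.

The functions $f_1,\dots,f_N$ are \emph{differentially independent} if $P[f]\not\equiv0$ for every $P\ne0$. For $N=1$ this is differential transcendence. A function is \emph{differentially algebraic over} $g_1,\dots,g_M$ if it satisfies a nontrivial polynomial differential equation with coefficients in the field generated over $\C(t)$ by the $g_j$ and their derivatives. By analyticity, these notions do not change when the interval is made smaller.

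We use the following standard facts \cite[Chapter II]{Kolchin}.
\begin{itemize}
\item[(D1)] An element of a differential field extension of $\C(t)$ is differentially algebraic if and only if it generates, together with its derivatives, a field of finite transcendence degree over $\C(t)$.
\item[(D2)] If $N$ differentially independent functions are all differentially algebraic over $g_1,\dots,g_M$, then $N\le M$.
\item[(D3)] Differential independence is preserved when each $f_j$ is replaced by $A_jf_j+B_j$, where $A_j\not\equiv0$ and $B_j$ are differentially algebraic. It is also preserved when $t$ is rescaled.
\end{itemize}

\section{Fisher-Snedecor diffusion and its spectral representation}

\subsection{Sturm-Liouville equation and Green's function}

We use the variables
\begin{equation}\label{scaling}
a=\frac\alpha2,\qquad b=\frac\beta4,\qquad y=\frac{\alpha x}{\beta},\qquad \tau=\frac{2\theta t}{\beta-2},\qquad r(y)=\arcsinh\sqrt y .
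\end{equation}
Thus $a>0$ and $b>\frac12$. The generator of \eqref{sde} becomes
\[
\cL f=y(1+y)f''+\big(a+(1-2b)y\big)f'=\frac1{\m}\big(y(1+y)\,\m f'\big)',\qquad \m(y)=y^{a-1}(1+y)^{-a-2b}.
\]
Let $q_\tau(y,z)$ be the continuous symmetric transition density with respect to $\m(z)\,dz$. Then
\begin{equation}\label{pq}
p(x;x_0,t)=\frac\alpha\beta\,\m(y)\,q_\tau(y_0,y),\qquad y_0=\frac{\alpha x_0}{\beta}.
\end{equation}

The equation $\cL f=(\nu^2-b^2)f$ has the solutions
\begin{align*}
\varphi_\nu(y)&=\F(\nu-b,\,-\nu-b;\,a;\,-y),\\
\Phi_\nu(y)&=y^{b-\nu}\,\F(\nu-b,\,\nu-b+1-a;\,1+2\nu;\,-1/y).
\end{align*}
As functions of $\nu$, the first is even and entire, and $\Phi_\nu/\Gamma(1+2\nu)$ is entire. The connection formula \cite[15.8.2]{DLMF} reads
\begin{equation}\label{conn}
\varphi_\nu=c(\nu)\Phi_{-\nu}+c(-\nu)\Phi_\nu,\qquad c(\nu)=\frac{\Gamma(a)\Gamma(2\nu)}{\Gamma(\nu-b)\Gamma(\nu+a+b)} .
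\end{equation}
Evaluating the constant Wronskian at infinity gives $y(1+y)\m\,(\varphi_\nu'\Phi_\nu-\varphi_\nu\Phi_\nu')=2\nu c(\nu)$.

For $\nu>b$, the solution $\varphi_\nu$ has zero flux at $0$ and $\Phi_\nu$ vanishes at infinity. They are therefore the increasing and decreasing fundamental solutions, and \cite[Section II.1]{BS} gives
\begin{equation}\label{green}
R_\nu(y,z):=\int_0^\infty e^{-(\nu^2-b^2)\tau}q_\tau(y,z)\,d\tau=\frac{\varphi_\nu(y)\Phi_\nu(z)}{2\nu\,c(\nu)},\qquad y\le z,\quad \nu>b .
\end{equation}

\subsection{Quotients of gamma functions}

Call an even meromorphic function $Q$ on $\C$ \emph{admissible} if its poles are real and nonzero and, for every $\varepsilon>0$, there is a constant $C$ such that
\[
|Q(\nu)|\le Ce^{C|\nu|}\qquad\text{whenever }|\operatorname{Im}\nu|\ge\varepsilon|\nu| .
\]
For real $A$ put $G_A(\nu)=\Gamma(A+\nu)\Gamma(A-\nu)$. Call two lists of real numbers of the same length \emph{congruent} if, after reordering, they agree term by term modulo $\Z$.

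\begin{lem}\label{gamma}
Let $Q=\prod_{j=1}^nG_{A_j}/G_{B_j}$ have no pole at $0$. Then $Q$ is admissible. If the lists $(A_j)$ and $(B_j)$ are congruent, then $Q$ is a rational function of $\nu^2$. Otherwise $Q$ has infinitely many positive poles.
\end{lem}

\begin{proof}
The function $Q$ is even and its poles are real. By the reflection formula,
\[
G_A(\nu)=\frac{\Gamma(A+\nu)}{\Gamma(1-A+\nu)}\,\frac{\pi}{\sin\pi(A-\nu)} ,
\]
and the first factor is asymptotic to $\nu^{2A-1}$ as $\nu\to\infty$ with $\operatorname{Re}\nu\ge0$. For such large $\nu$, the function $Q$ is thus $\prod_j\sin\pi(B_j-\nu)/\sin\pi(A_j-\nu)$ times a zero-free holomorphic function of polynomial growth. The quotients of sines are bounded for $|\operatorname{Im}\nu|\ge1$, so $Q$ is admissible.

If the lists are not congruent, some class modulo $\Z$ contains more of the $A_j$ than of the $B_j$. All large positive members of that class are poles. If the lists are congruent, the claim follows from $G_{A+1}=(A^2-\nu^2)G_A$.
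\end{proof}

The spectral weight of the diffusion is
\begin{equation}\label{W}
W(\nu)=\frac{1}{2\pi\,c(\nu)c(-\nu)}=\frac{2}{\Gamma(a)^2}\,\frac{G_{-b}(\nu)\,G_{a+b}(\nu)}{G_0(\nu)\,G_{1/2}(\nu)},
\end{equation}
where the second form follows from the duplication formula. It has no pole at $0$, because $1/G_0$ has a double zero there. The lists $(-b,a+b)$ and $(0,\frac12)$ are congruent exactly when $2b\in\Z$ and $a\in\Z+\frac12$, which is \eqref{E}. Hence
\begin{equation}\label{poles}
W\ \text{is admissible, and it has infinitely many positive poles if (E) fails.}
\end{equation}

\subsection{Spectral representation of transition density}

The next proposition is known. It is \cite[Theorem 4.1]{ALS}, up to the normalizing constant of the integral, and for general $\alpha$ it is an instance of the inversion formula for the Jacobi transform \cite[Section 2]{Koornwinder}. We give the short derivation to fix the constants.

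\begin{prop}\label{spectral}
There are constants $w_n\ge0$ such that, for all $\tau,y,z>0$,
\begin{equation}\label{spec}
q_\tau(y,z)=\sum_{0\le n<b}w_ne^{-n(2b-n)\tau}\varphi_{b-n}(y)\varphi_{b-n}(z)
+e^{-b^2\tau}\int_0^\infty e^{-k^2\tau}\,W(ik)\,\varphi_{ik}(y)\varphi_{ik}(z)\,dk .
\end{equation}
Here $\varphi_{b-n}$ is the Fisher-Snedecor polynomial of degree $n$, up to normalization.
\end{prop}

\begin{proof}
The eigenfunction expansion of a scalar diffusion \cite[Section 4.11]{IM} gives $q_\tau(y,z)=\int_{[0,\infty)}e^{-\lambda\tau}\mu_{y,z}(d\lambda)$, where $\mu_{y,y}\ge0$ and $2|\mu_{y,z}|\le\mu_{y,y}+\mu_{z,z}$. So $R_\nu=\int(\lambda+\nu^2-b^2)^{-1}\mu_{y,z}(d\lambda)$, and $\mu_{y,z}$ follows from \eqref{green} by Stieltjes inversion.

In $\operatorname{Re}\nu\ge0$, the right side of \eqref{green} has at most simple poles, at the points $\nu=b-n$. A pole at $\nu=0$ is a square root singularity in the variable $\nu^2$ and produces no atom. At $\nu=b-n>0$ the Wronskian vanishes, so $\Phi_\nu$ is proportional to $\varphi_\nu$. These poles give the finite sum. Finally, by \eqref{conn},
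\[
\frac{R_{-ik}-R_{ik}}{2\pi i}=\frac{\varphi_{ik}(y)\varphi_{ik}(z)}{4\pi k\,c(ik)c(-ik)} .
\]
This is the density of $\mu_{y,z}$ at $\lambda=b^2+k^2$, and $d\lambda=2k\,dk$.
\end{proof}

By \eqref{spec} and the bound \eqref{A2}, the function $q_\tau(y_0,y)$ is jointly real analytic in $(\tau,y)\in(0,\infty)^2$ and satisfies $\partial_\tau q=\cL q$.

\section{Differential relations between integrals over a continuous spectrum}

The following theorem shows that a nonlinear differential relation between spectral integrals forces a linear relation at the poles of the weight.

\begin{thm}\label{criterion}
Let $Q$ be admissible, and let $g_1,\dots,g_N$ be even entire functions with $|g_j(\nu)|\le Ce^{C|\nu|}$. Put
\[
I_j(\tau)=\int_0^\infty e^{-k^2\tau}\,Q(ik)\,g_j(ik)\,dk,\qquad \tau>0 .
\]
If $I_1,\dots,I_N$ are not differentially independent, then there are polynomials $\chi_1,\dots,\chi_N$, not all zero, such that
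\begin{equation}\label{linear}
\sum_{j=1}^N\chi_j(\nu^2)\,g_j(\nu)=0\qquad\text{at every pole $\nu$ of $Q$.}
\end{equation}
\end{thm}

\begin{proof}
The conclusion is trivial if $Q$ has finitely many poles. Otherwise let $0<\nu_1<\nu_2<\cdots$ be its positive poles, and put $\omega_n=\nu_n^2$. By evenness it suffices to consider these poles. Let $D=Q\cdot(g_1,\dots,g_N)$.

\medskip
\emph{Step 1: analytic continuation.}
For $0<\gamma<\pi$, the integral
\[
\int_0^{e^{i\gamma}\infty}e^{-\sigma\nu^2}D(\nu)\,d\nu
\]
is holomorphic in the sector $|\arg\sigma+2\gamma|<\pi/2$ of the Riemann surface of the logarithm. Since $Q$ is admissible, the ray may be rotated in the upper half-plane, and the integrals agree where their sectors overlap. They define one holomorphic function $U=(U_1,\dots,U_N)$ on $-5\pi/2<\arg\sigma<\pi/2$. Taking $\gamma=\pi/2$ gives
\begin{equation}\label{UI}
U_j(e^{-i\pi}\tau)=iI_j(\tau),\qquad\tau>0 .
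\end{equation}
Take $\gamma=\pi/8$ for $-\pi/2\le\arg\sigma\le0$, and $\gamma=3\pi/8$ for $-\pi\le\arg\sigma\le-\pi/2$. Then $\operatorname{Re}(\sigma\nu^2)\ge|\sigma||\nu|^2/\sqrt2$ on the ray. So $U$ and each of its derivatives are bounded on
\[
\Sigma=\{|\sigma|\ge1,\ -\pi\le\arg\sigma\le0\}.
\]

Now let $\arg\sigma=0$. Compute $U(\sigma)$ with $\gamma=\pi/8$ and $U(e^{-2\pi i}\sigma)$ with $\gamma=7\pi/8$. Substituting $\nu\mapsto-\nu$ in the second integral and using that $D$ is even, we get
\begin{equation}\label{jump}
U(e^{-2\pi i}\sigma)=-U(\sigma)-J(\sigma),\qquad
J(\sigma)=\Big(\int_0^{e^{-i\pi/8}\infty}-\int_0^{e^{i\pi/8}\infty}\Big)e^{-\sigma\nu^2}D(\nu)\,d\nu .
\end{equation}
Let
\[
S_n(\sigma)=(S_{1,n}(\sigma),\dots,S_{N,n}(\sigma))=2\pi i\Res_{\nu=\nu_n}e^{-\sigma\nu^2}D(\nu).
\]
Each component is $e^{-\omega_n\sigma}$ times a polynomial in $\sigma$. For every $M>0$,
\begin{equation}\label{Jexp}
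J(\sigma)=\sum_{\omega_n\le M}S_n(\sigma)+O(e^{-M\sigma}),\qquad\sigma\to+\infty,
\end{equation}
and the same holds for each derivative. To see this, choose $\Omega>\sqrt{2M}$ which is not a pole. Replace the part of the contour in $\operatorname{Re}\nu<\Omega$ by the vertical segment on $\operatorname{Re}\nu=\Omega$ which joins the two rays. This produces the residues with $\nu_n<\Omega$, and on the new contour $\operatorname{Re}\nu^2\ge\Omega^2/2>M$. The finitely many residues with $M<\omega_n<\Omega^2$ are $O(e^{-M\sigma})$.

\medskip
\emph{Step 2: a vanishing principle.}
Let $P$ be a differential polynomial in the variable $\sigma$, and suppose that $P[U](\sigma)=O(e^{-\delta\sigma})$ as $\sigma\to+\infty$ for some $\delta>0$. We claim that $P[U]\equiv0$.

For a large integer $K$, the function $\sigma^{-K}P[U]$ is bounded on $\Sigma$. The map $\sigma\mapsto\sigma+1/\sigma$ takes the interior of $\Sigma$ conformally onto the lower half-plane and takes $[1,\infty)$ onto $[2,\infty)$. We obtain a bounded holomorphic function $f$ in a half-plane, continuous up to the real axis, with $f(\xi)=O(e^{-\delta\xi})$ as $\xi\to+\infty$. Hence
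\[
\int_{\mathbb R}\frac{\log|f(\xi)|}{1+\xi^2}\,d\xi=-\infty .
\]
This forces $f\equiv0$ \cite[Chapter II, Section 4]{Garnett}, which proves the claim.

\medskip
\emph{Step 3: an equation of minimal degree.}
By the hypothesis, \eqref{UI} and analytic continuation, there is a differential polynomial $P\ne0$ with $P[U]\equiv0$ on the whole sector. Choose one of minimal degree $d$. Then $d\ge1$. The coefficients of $P$ are single valued, so \eqref{jump} gives
\[
P[-U-J](\sigma)=0,\qquad\sigma>0 .
\]
Expand formally
\[
P\Big[-Y-\sum_nS_n\Big]=\sum_\omega e^{-\omega\sigma}P_\omega[Y].
\]
Here $\omega$ runs over the sums of at most $d$ of the numbers $\omega_n$, with repetitions allowed and the empty sum included. Only finitely many of these sums lie below any given bound. Each $P_\omega$ is a differential polynomial which involves only the $S_n$ with $\omega_n\le\omega$. For $\omega>0$ it has degree at most $d-1$.

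We show by induction that $P_\omega[U]\equiv0$ for every $\omega$. Suppose this holds for all exponents smaller than $\omega$, and choose $M>\omega$ so that no exponent lies in $(\omega,M]$. By \eqref{Jexp} and the boundedness of the derivatives of $U$, there is a $K$ such that
\[
0=P[-U-J](\sigma)=e^{-\omega\sigma}P_\omega[U](\sigma)+O(\sigma^Ke^{-M\sigma}),\qquad\sigma\to+\infty .
\]
So $P_\omega[U]$ decays exponentially, and it vanishes by Step 2. This completes the induction. By the minimality of $d$, the differential polynomial $P_\omega$ is zero for every $\omega>0$.

\medskip
\emph{Step 4: the linear relation.}
Let $H$ be the homogeneous part of $P$ of degree $d$. Terms of degree $d-1$ in $P_{\omega_n}$ arise only by replacing exactly one factor of a monomial of $H$ by a derivative of $S_n$. Since $P_{\omega_n}=0$,
\[
\sum_{j,l}\frac{\partial H}{\partial Y_j^{(l)}}\,S_{j,n}^{(l)}(\sigma)=0\qquad\text{for every }n,
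\]
identically in the indeterminates. Choose a monomial in the indeterminates which occurs in at least one of these partial derivatives, and take its coefficient. We obtain polynomials $h_{jl}(\sigma)$, not all zero and independent of $n$, such that
\begin{equation}\label{ode}
\sum_{j,l}h_{jl}(\sigma)\,S_{j,n}^{(l)}(\sigma)=0\qquad\text{for every }n .
\end{equation}
Let $s$ be the largest degree of the $h_{jl}$, and let $h^*_{jl}$ be the coefficient of $\sigma^s$ in $h_{jl}$. Put $\chi_j(\omega)=\sum_lh_{jl}^*(-\omega)^l$. These polynomials are not all zero.

If $\nu_n$ is a pole of $Q$ of order $m$, then
\[
S_{j,n}(\sigma)=e^{-\omega_n\sigma}\big(C_n\,g_j(\nu_n)\,\sigma^{m-1}+\text{lower powers of }\sigma\big).
\]
Here $C_n$ is $2\pi i(-2\nu_n)^{m-1}/(m-1)!$ times the leading Laurent coefficient of $Q$ at $\nu_n$, so it is nonzero and does not depend on $j$. The coefficient of $\sigma^{s+m-1}e^{-\omega_n\sigma}$ in \eqref{ode} is $C_n\sum_j\chi_j(\omega_n)g_j(\nu_n)$. This proves \eqref{linear}.
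\end{proof}

\begin{rem}
The theorem also applies to the heat kernel of the hyperbolic plane at distance $\rho\ge0$. This kernel is
\[
\frac{e^{-t/4}}{2\pi}\int_0^\infty e^{-k^2t}\,k\tanh(\pi k)\,P_{-1/2+ik}(\cosh\rho)\,dk ,
\]
where $P_\mu$ is the Legendre function \cite[formula (6)]{Dunne}. Take $Q(\nu)=-\nu\tan\pi\nu$ and $g(\nu)=P_{-1/2+\nu}(\cosh\rho)$. The latter is $\varphi_\nu(\sinh^2(\rho/2))$ with $a=1$ and $b=-\frac12$, so \eqref{A2} applies. At the poles $\nu=n+\frac12$, $n\ge0$, we have $g(\nu)=P_n(\cosh\rho)\ge1$. Hence \eqref{linear} is impossible, and the kernel is differentially transcendental in $t$.
\end{rem}

\section{Closed forms of the transition density of Fisher-Snedecor diffusion}

\subsection{A finite formula for odd $\alpha$ and even $\beta$}

Assume \eqref{E}, and put
\[
K_+=\{b-n:\ 0\le n<b\},\qquad K_-=\{a+b-n:\ 1\le n<a+b\},\qquad K=K_+\cup K_-,
\]
where $n$ is an integer. The sets $K_\pm$ are disjoint subsets of $\frac12\N=\{\frac12,1,\frac32,\dots\}$. Let $\epsilon_\kappa=\pm1$ for $\kappa\in K_\pm$, and let $\epsilon=(-1)^{(\alpha-1)/2}$. For $\kappa\in K$ the series defining $\Phi_\kappa$ terminates, so $\Phi_\kappa$ is a finite sum of powers of $y$. With the Pochhammer symbol $(\cdot)_n$, define
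\begin{gather}
h(y)=y^{\frac14-\frac a2}(1+y)^{\frac a2+b-\frac14},\qquad
N_\kappa=\frac{(b-\kappa+1)_{2\kappa}\,(a+b-\kappa)_{2\kappa}}{(2\kappa)!\,(2\kappa-1)!}\quad\big(\kappa\in\tfrac12\N\big),\label{hN}\\
E_\kappa(d,\tau)=\frac12\Big[\erf\Big(\kappa\sqrt\tau+\frac d{\sqrt\tau}\Big)+\erf\Big(\kappa\sqrt\tau-\frac d{\sqrt\tau}\Big)\Big].\notag
\end{gather}

\begin{thm}\label{finite}
Let $\alpha>0$ be an odd integer and $\beta>2$ an even integer. For $\tau,y,z>0$ put $r_\pm=|r(z)\pm r(y)|$. Then
\begin{align}
q_\tau(y,z)={}&\frac{h(y)h(z)\,e^{-b^2\tau}}{\sqrt{4\pi\tau}}\Big(e^{-r_-^2/\tau}+\epsilon\,e^{-r_+^2/\tau}\Big)\notag\\
&+\frac12\sum_{\kappa\in K}N_\kappa\,e^{-(b^2-\kappa^2)\tau}\,\Phi_\kappa(y)\Phi_\kappa(z)\big(E_\kappa(r_-,\tau)+\epsilon_\kappa E_\kappa(r_+,\tau)\big).\label{formula}
\end{align}
In particular, $p(x;x_0,t)$ is differentially algebraic in $t$ and in $x$.
\end{thm}

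\begin{proof}
By symmetry assume $y\le z$. By \eqref{conn} and \eqref{green},
\begin{equation}\label{AB}
2\nu R_\nu=\mathcal A(\nu)+\mathcal B(\nu),\qquad \mathcal A(\nu)=\Phi_{-\nu}(y)\Phi_\nu(z),\qquad\mathcal B(\nu)=\varrho(\nu)\Phi_\nu(y)\Phi_\nu(z),
\end{equation}
where $\varrho(\nu)=c(-\nu)/c(\nu)$. We expand both terms in partial fractions.

By Lemma \ref{rational} in Appendix A, the function $4^{-\nu}e^{2\nu r(y)}\Phi_\nu(y)$ is rational in $\nu$ and tends to $h(y)$ as $\nu\to\infty$. Its poles are simple and lie in $-\frac12\N$, with residues determined by \eqref{A5}. For each $\kappa\in\frac12\N$, exactly one of $b-\kappa$ and $a+b-\kappa$ is an integer. It follows from \eqref{hN} that $N_\kappa\ne0$ exactly when $\kappa\in K$. So the only possible poles are the points $-\kappa$ with $\kappa\in K$.

By the duplication formula, $4^{-\nu}c(\nu)$ is a constant multiple of
\[
\frac{\Gamma(\nu)\Gamma(\nu+\frac12)}{\Gamma(\nu-b)\Gamma(\nu+a+b)}=\frac{\prod_{\kappa\in K_+}(\nu-\kappa)}{\nu^\eta\prod_{\kappa\in K_-}(\nu+\kappa)},
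\]
where $\eta=0$ if $b\in\Z$ and $\eta=1$ otherwise. This rational function has degree $\frac12-a$. Therefore
\begin{equation}\label{rho}
16^\nu\varrho(\nu)=\epsilon\prod_{\kappa\in K}\frac{\nu+\kappa}{\nu-\kappa}.
\end{equation}
Since $2b\in\Z$, the reflection formula also gives
\[
\varrho(\nu)=-(-1)^{2b}\,\frac{\Gamma(-2\nu)}{\Gamma(2\nu)}\,\frac{\Gamma(1+b+\nu)\,\Gamma(a+b+\nu)}{\Gamma(1+b-\nu)\,\Gamma(a+b-\nu)} .
\]
The residue of $\Gamma(-2\nu)$ at $\nu=\kappa$ is $-(-1)^{2\kappa}/(2\,(2\kappa)!)$. Using also $\varrho(\nu)\varrho(-\nu)=1$, we obtain, for $\kappa\in K$,
\begin{equation}\label{resrho}
\Res_{\nu=\kappa}\varrho=(-1)^{2b+2\kappa}\frac{N_\kappa}2=\frac{\epsilon_\kappa N_\kappa}2,\qquad \varrho'(-\kappa)=-\frac{2\epsilon_\kappa}{N_\kappa}.
\end{equation}

It follows that $e^{2\nu r_-}\mathcal A(\nu)$ and $e^{2\nu r_+}\mathcal B(\nu)$ are rational, with limits $h(y)h(z)$ and $\epsilon\,h(y)h(z)$ at infinity. They have at most simple poles, at the points $\pm\kappa$ with $\kappa\in K$. Put $T_\kappa=\frac12N_\kappa\Phi_\kappa(y)\Phi_\kappa(z)$. By \eqref{A5} and \eqref{resrho},
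\[
\Res_{\nu=\pm\kappa}\mathcal A=\pm T_\kappa,\qquad\Res_{\nu=\pm\kappa}\mathcal B=\pm\epsilon_\kappa T_\kappa .
\]
Hence
\begin{align*}
\mathcal A(\nu)&=e^{-2\nu r_-}\Big[h(y)h(z)+\sum_{\kappa\in K}T_\kappa\Big(\frac{e^{2\kappa r_-}}{\nu-\kappa}-\frac{e^{-2\kappa r_-}}{\nu+\kappa}\Big)\Big],\\
\mathcal B(\nu)&=e^{-2\nu r_+}\Big[\epsilon\,h(y)h(z)+\sum_{\kappa\in K}\epsilon_\kappa T_\kappa\Big(\frac{e^{2\kappa r_+}}{\nu-\kappa}-\frac{e^{-2\kappa r_+}}{\nu+\kappa}\Big)\Big].
\end{align*}

It remains to invert the Laplace transform. For $u,d\ge0$ and $\nu>0$,
\[
\int_0^\infty e^{-\nu^2\tau}\frac{e^{-u^2/(4\tau)}}{\sqrt{4\pi\tau}}\,d\tau=\frac{e^{-\nu u}}{2\nu},\qquad
e^{\kappa^2\tau}E_\kappa(d,\tau)=\int_{2d}^\infty2\sinh(\kappa u)\,\frac{e^{-u^2/(4\tau)}}{\sqrt{4\pi\tau}}\,du .
\]
For $\nu>\kappa$ these identities give
\[
\int_0^\infty e^{-\nu^2\tau}e^{\kappa^2\tau}E_\kappa(d,\tau)\,d\tau=\frac{e^{-2\nu d}}{2\nu}\Big(\frac{e^{2\kappa d}}{\nu-\kappa}-\frac{e^{-2\kappa d}}{\nu+\kappa}\Big).
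\]
By \eqref{AB}, the two sides of \eqref{formula} have the same Laplace transform for large $\nu$. Both are continuous in $\tau$, so they are equal.
\end{proof}

\begin{rem}
For $\alpha=3$ and $\beta=4$ we have $\epsilon=-1$, $h(y)=y^{-1/2}(1+y)^{3/2}$, $K_+=\{1\}$ and $K_-=\{\frac12,\frac32\}$. The remaining ingredients are
\[
N_1=\tfrac{15}4,\quad N_{1/2}=3,\quad N_{3/2}=\tfrac{15}{16},\qquad
\Phi_1=1,\quad\Phi_{1/2}=y^{1/2}-\tfrac14y^{-1/2},\quad\Phi_{3/2}=y^{-1/2}.
\]
In general $\Phi_b=1$ and $N_b=1/B(a,2b)$, so the term $\kappa=b$ converges to the invariant density in \eqref{pq} as $t\to\infty$.
\end{rem}

\subsection{Absence of a closed form for all other parameters}

\begin{thm}\label{main}
Let $\theta>0$, $\alpha>0$ and $\beta>2$, and suppose that \eqref{E} fails.
\begin{itemize}
\item[(i)] Let $(x_j',x_j)\in(0,\infty)^2$, $1\le j\le N$, be pairs for which the numbers
\[
\rho_j=\arcsinh\sqrt{\alpha x_j'/\beta}+\arcsinh\sqrt{\alpha x_j/\beta}
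\]
are distinct. Then the functions $t\mapsto p(x_j;x_j',t)$ are differentially independent. In particular, $t\mapsto p(x;x_0,t)$ is differentially transcendental for all $x,x_0>0$.
\item[(ii)] Let $x_0>0$, and let $f_1,\dots,f_M$ be arbitrary analytic functions on an interval of positive times. Then $p(x;x_0,\cdot)$ is differentially algebraic over $f_1,\dots,f_M$ for at most $M$ values of $x$.
\item[(iii)] Fix a sampling interval $\Delta>0$ and $n\ge1$. For Lebesgue almost every $(x_0,\dots,x_n)$, the likelihood $\prod_{j=1}^np(x_j;x_{j-1},\Delta)$ is a differentially transcendental function of $\theta$.
\item[(iv)] For each $x_0>0$, the function $x\mapsto p(x;x_0,t)$ is differentially transcendental for all $t>0$ outside a countable set.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $y_j'$ and $y_j$ correspond to $x_j'$ and $x_j$ under \eqref{scaling}, and put $g_j(\nu)=\varphi_\nu(y_j')\varphi_\nu(y_j)$. The finite sum in \eqref{spec} and the factor $e^{-b^2\tau}$ are differentially algebraic. By \eqref{pq} and (D3), it suffices to prove that the integrals
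\[
\int_0^\infty e^{-k^2\tau}\,W(ik)\,g_j(ik)\,dk,\qquad1\le j\le N,
\]
are differentially independent.

Suppose they are not. By \eqref{poles} and \eqref{A2}, Theorem \ref{criterion} applies with $Q=W$. It gives polynomials $\chi_j$, not all zero, such that $\sum_j\chi_j(\nu^2)g_j(\nu)$ vanishes along a sequence $\nu\to+\infty$. But by \eqref{A3},
\[
g_j(\nu)\sim C_j\,\nu^{1-2a}e^{2\rho_j\nu},\qquad C_j>0 .
\]
Among the terms with $\chi_j\ne0$, the one with the largest $\rho_j$ dominates. So the sum is nonzero for all large $\nu$, a contradiction.

\medskip
(ii) With a common initial state, distinct final states give distinct numbers $\rho_j$. Apply (i) and (D2).

\medskip
(iii) The density depends on $\theta$ and $t$ only through $\theta t$. Hence (i) also holds for the densities as functions of $\theta$ at the fixed time $\Delta$. For almost every sample, the $n$ numbers $r(y_{j-1})+r(y_j)$ are distinct. The factors of the likelihood are then differentially independent. If their product were differentially algebraic, the last factor would be differentially algebraic over the other $n-1$, contrary to (D2).

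\medskip
(iv) Write $q=q_\tau(y_0,y)$. The function $\m$ is differentially algebraic, so by \eqref{pq} it suffices to consider $q$. Suppose that $q$ is differentially algebraic in $y$ for uncountably many $\tau$.

For each such $\tau$, some finite set of distinct monomials in $y,Y,Y',\dots$ becomes linearly dependent over $\C$ when $q$ is substituted for $Y$. There are only countably many finite sets of monomials, so one set serves for uncountably many $\tau$. Let $Z$ be its Wronskian with respect to $y$. Distinct monomials are linearly independent over the constants, so $Z$ is a nonzero differential polynomial. The function $Z[q]$ is analytic in $(\tau,y)$ and vanishes identically in $y$ for uncountably many $\tau$. It therefore vanishes on $(0,\infty)^2$.

By (D1), the field generated over $\C(y)$ by the functions $\partial_y^lq$ of $(\tau,y)$ has finite transcendence degree. It contains every $\partial_\tau^lq=\cL^lq$. So there is a nonzero polynomial $\Pi$ with
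\[
\Pi(y,q,\partial_\tau q,\dots,\partial_\tau^nq)\equiv0 .
\]
For all but finitely many $y$, the polynomial $\Pi(y,\cdot)$ is nonzero. For such $y$ the function $\tau\mapsto q_\tau(y_0,y)$ is differentially algebraic, which contradicts (i).
\end{proof}

\begin{rem}
Theorem \ref{main} does not exclude representations by infinite series or by definite integrals depending on a parameter; \eqref{spec} is such a representation. Nor does it exclude formulas in which a differentially transcendental function, such as $\Gamma$, is evaluated at an argument depending on both $x$ and $t$. We do not know whether the countable set in (iv) is always empty.
\end{rem}

\section{Mixed moments of Fisher-Snedecor diffusion}

Let $X$ now be stationary. The power $X_0^u$ is square integrable exactly when $-\alpha/4<u<\beta/4$. The covariance calculations of \cite[Section 5.2]{ALS} use nonnegative integers $u$ in this range. The next theorem shows which other exponents admit a closed form. We write $\N_0=\{0,1,2,\dots\}$.

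\begin{thm}\label{moments}
Let $\theta>0$, $\alpha>0$, $\beta>2$ and $u,v\in(-\alpha/4,\beta/4)$. The function $t\mapsto E[X_0^uX_t^v]$ is differentially algebraic if and only if $u\in\N_0$, or $v\in\N_0$, or the lists
\begin{equation}\label{lists}
\Big(-\frac\beta4,\ \frac\beta4-u,\ \frac\beta4-v\Big)\qquad\text{and}\qquad\Big(0,\ \frac12,\ \frac\alpha2+\frac\beta4\Big)
\end{equation}
are congruent. In particular, the autocovariance function of $X^u$ is differentially algebraic if and only if $u\in\N_0$, or \eqref{E} holds and $u\in\Z+\frac12$.
\end{thm}

\begin{proof}
Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\m)$, let $\mathsf P_\tau$ be the semigroup with kernel $q_\tau$, and put $\widehat f(k)=\int_0^\infty f\varphi_{ik}\,\m\,dy$. For bounded real $f,g$ with compact support in $(0,\infty)$, \eqref{spec} and Fubini's theorem give
\begin{equation}\label{parseval}
\langle f,\mathsf P_\tau g\rangle=\sum_{0\le n<b}w_ne^{-n(2b-n)\tau}\langle f,\varphi_{b-n}\rangle\langle g,\varphi_{b-n}\rangle+e^{-b^2\tau}\int_0^\infty e^{-k^2\tau}\,W(ik)\widehat f(k)\widehat g(k)\,dk .
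\end{equation}
Taking $f=g$ and letting $\tau\downarrow0$ shows that $\int_0^\infty W(ik)\widehat f(k)^2\,dk\le\langle f,f\rangle$.

Let $f_u(y)=y^u$. By \eqref{A1} and \eqref{A6}, the integral defining $\widehat f_u(k)$ converges absolutely for $k>0$, and
\[
\widehat f_u(k)=\frac{\Gamma(a)\Gamma(a+u)}{\Gamma(-u)}\,\frac{G_{b-u}(ik)}{G_{a+b}(ik)} .
\]
The restrictions of $f_u$ to $[1/l,l]$ converge to $f_u$ in $L^2(\m)$. Their transforms are therefore Cauchy in $L^2(W(ik)\,dk)$, and they converge pointwise to $\widehat f_u$. Also $\varphi_{b-n}\in L^2(\m)$ for $n<b$. So \eqref{parseval} holds for $f=f_u$ and $g=f_v$.

The moment $E[X_0^uX_t^v]$ is a positive constant times $\langle f_u,\mathsf P_\tau f_v\rangle$. By \eqref{W}, this inner product is a finite sum of exponentials in $\tau$ plus
\[
\frac{2\,\Gamma(a+u)\Gamma(a+v)}{\Gamma(-u)\Gamma(-v)}\,e^{-b^2\tau}I(\tau),
\]
where
\[
I(\tau)=\int_0^\infty e^{-k^2\tau}Q(ik)\,dk,\qquad Q=\frac{G_{-b}\,G_{b-u}\,G_{b-v}}{G_0\,G_{1/2}\,G_{a+b}} .
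\]
The constant factor vanishes exactly when $u\in\N_0$ or $v\in\N_0$. In all other cases the moment is differentially algebraic if and only if $I$ is. Since $b-u$ and $b-v$ are positive, $Q$ has no pole at $0$, and Lemma \ref{gamma} applies.

If the lists \eqref{lists} are not congruent, $Q$ has infinitely many poles. A nonzero polynomial cannot vanish at all of them, so Theorem \ref{criterion} with $N=1$ and $g_1=1$ shows that $I$ is differentially transcendental.

If the lists are congruent, then $Q(ik)=A(k^2)/B(k^2)$ for polynomials $A$ and $B\ne0$. Then
\[
B(-\partial_\tau)I=A(-\partial_\tau)\,\tfrac12\sqrt{\pi/\tau},
\]
and $I$ is differentially algebraic.

Finally let $u=v$. The class of $b-u$ occurs twice in the first list, and $0\not\equiv\frac12$ modulo $\Z$. So the lists are congruent exactly when $b-u\equiv a+b$ and $(-b,b-u)$ is congruent to $(0,\frac12)$. This says that $2b\in\Z$ and $u\equiv a\equiv\frac12$.
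\end{proof}

\begin{rem}
The discrete-time estimators of Kulik and Leonenko \cite[Section 4.2]{KL} use the empirical mean of $1/X$, under the assumption $\alpha>4$. By Theorem \ref{moments}, the autocovariance function of $1/X$ is differentially transcendental for all $\alpha>4$ and $\beta>2$. This includes the parameters for which the transition density has the finite form \eqref{formula}.
\end{rem}

\bigskip
\begin{center}
\textbf{Appendix A}

\textbf{Gauss Hypergeometric Functions}
\end{center}
\setcounter{section}{1}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{equation}{0}
\setcounter{lem}{0}

\textbf{A.1. Transformations and growth.}
Let $a>0$ and $b\in\mathbb R$. The transformations of Pfaff and Euler \cite[15.8.1]{DLMF} give
\begin{equation}\label{A1}
\varphi_\nu(y)=(1+y)^{b-\nu}\,\F\Big(\nu-b,\nu+a+b;a;\frac y{1+y}\Big)=(1+y)^{a+2b}\,\F(a+b+\nu,a+b-\nu;a;-y).
\end{equation}
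Let $y$ range over a compact subset of $\{\operatorname{Re}y>-\frac12\}$, so that $|y/(1+y)|$ stays below a constant less than $1$. Since $n!/(a)_n=O(1+n)$, there is a $\rho<1$ with $|y/(1+y)|^n\,n!/(a)_n\le C\rho^{2n}$. With $M=|\nu|+a+|b|$, the first series in \eqref{A1} is then bounded by
\[
C\sum_n\Big(\frac{(M)_n\rho^n}{n!}\Big)^2\le C(1-\rho)^{-2M}.
\]
Hence, uniformly on the compact set,
\begin{equation}\label{A2}
|\varphi_\nu(y)|\le Ce^{C|\nu|},\qquad\nu\in\C .
\end{equation}
For fixed $y>0$, Watson's large-parameter expansion \cite[15.12.5]{DLMF} gives, with $h$ as in \eqref{hN},
\begin{equation}\label{A3}
\varphi_\nu(y)\sim\frac{\Gamma(a)}{2\sqrt\pi}\,h(y)\,\nu^{\frac12-a}e^{2\nu r(y)},\qquad\nu\to+\infty .
\end{equation}

\medskip
\textbf{A.2. The solution at infinity.}
We write $\Phi^{a,b}_\nu$ and $h^{a,b}$ to show the parameters, which may now be any real numbers.

\begin{lem}\label{rational}
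If $a\in\Z+\frac12$ and $2b\in\Z$, then $H^{a,b}_\nu(y)=4^{-\nu}e^{2\nu r(y)}\Phi^{a,b}_\nu(y)$ is a rational function of $\nu$, and it tends to $h^{a,b}(y)$ as $\nu\to\infty$.
\end{lem}

\begin{proof}
Call $(a,b)$ \emph{good} if $H_\nu^{a,b}(y)$ tends to $h^{a,b}(y)$ as $\nu\to\infty$ and is a finite sum of terms $R(\nu)f(y)$, with $R$ rational and bounded at infinity and $f$ smooth on $(0,\infty)$. By \cite[15.4.17]{DLMF}, $\Phi_\nu^{1/2,0}=4^\nu e^{-2\nu r}$, so $(\frac12,0)$ is good.

Termwise differentiation, Euler's transformation, and the symmetry of $\F$ in its first two parameters give, respectively,
\begin{equation}\label{A4}
\partial_y\Phi^{a,b}_\nu=(b-\nu)\Phi_\nu^{a+1,b-1},\qquad
\Phi_\nu^{a,b}=(1+y)^{a+2b}\Phi_\nu^{a,-a-b},\qquad
\Phi_\nu^{a,b}=y^{1-a}\Phi_\nu^{2-a,\,a+b-1}.
\end{equation}
The first identity reads $H_\nu^{a+1,b-1}=(\partial_yH^{a,b}_\nu-2\nu r'H^{a,b}_\nu)/(b-\nu)$, and we have $2r'h^{a,b}=h^{a+1,b-1}$. The other two identities also hold with $h$ in place of $\Phi_\nu$. So each of the three changes of parameters takes good pairs to good pairs.

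In the coordinates $(b,s)=(b,a+b)$, these changes are
\[
T:(b,s)\mapsto(b-1,s),\qquad V:(b,s)\mapsto(-s,-b),\qquad V':(b,s)\mapsto(s-1,b+1).
\]
The map $VTV$ raises $s$ by one, $V'TV'$ lowers $s$ by one, and $VV'TV'V$ raises $b$ by one. From $(b,s)=(0,\frac12)$ we therefore reach all of $\Z\times(\Z+\frac12)$. Applying $V$ gives all of $(\Z+\frac12)\times\Z$.
\end{proof}

For $\kappa\in\frac12\N$ and $n=2\kappa$, the power series of $\F$ gives
\[
\lim_{\gamma\to1-n}\frac{\F(A,B;\gamma;w)}{\Gamma(\gamma)}=\frac{(A)_n(B)_n}{n!}\,w^n\,\F(A+n,B+n;n+1;w).
\]
Apply this with $A=-\kappa-b$, $B=1-\kappa-a-b$ and $w=-1/y$. Then $(A)_n(B)_n=(b-\kappa+1)_n(a+b-\kappa)_n$. The residue of $\Gamma(1+2\nu)$ at $\nu=-\kappa$ is $(-1)^{n-1}/(2\,(n-1)!)$. With $N_\kappa$ as in \eqref{hN}, we obtain
\begin{equation}\label{A5}
\Res_{\nu=-\kappa}\Phi_\nu(y)=-\tfrac12N_\kappa\Phi_\kappa(y).
\end{equation}

\medskip
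\textbf{A.3. Mellin transform.}
For $\gamma>0$ and $0<s<\min(\operatorname{Re}A,\operatorname{Re}B)$, the following integral converges absolutely \cite[15.14.1]{DLMF}:
\begin{equation}\label{A6}
\int_0^\infty y^{s-1}\,\F(A,B;\gamma;-y)\,dy=\frac{\Gamma(\gamma)\Gamma(s)\Gamma(A-s)\Gamma(B-s)}{\Gamma(A)\Gamma(B)\Gamma(\gamma-s)} .
\end{equation}
In Section 6 it is used with $A,B=a+b\pm ik$, $\gamma=a$ and $s=a+u$.

\end{document}
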